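# Friedkin-Johnsen Model With Locally Chosen Competition: Exact Averaging on Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin-Johnsen (FJ) model, each agent blends a weighted mean of its neighbors' states with its own initial state. The weight of the latter is its competition. Ballotta et al. showed that a common vanishing competition preserves the DeGroot limit, and asked what can be guaranteed when agents choose their competition independently. We show that local choices can make the limit independent of the network. Suppose that the agents share a clock, operate without noise, and hold distinct private numbers, for instance drawn at random. Each agent observes only its weighted mean, and knows neither the weights nor the number of agents. We give one rule, with no parameter to tune, under which the FJ model converges exponentially to the exact average on every time-varying row-stochastic network that mixes at a positive rate. The competition vanishes exponentially for every agent that does not start at the average. A simpler rule tolerates arbitrarily slow mixing, given a diverging lower bound on it, and a variant of that rule minimizes a sum of convex functions over a compact convex set. Neither feedback nor the private numbers can be dispensed with.

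*Index Terms:* Friedkin-Johnsen model, diminishing competition, average consensus, time-varying digraphs, convergence rate.

## I. Introduction

Repeated local averaging, as in the DeGroot model [1], is the basic mechanism for agreement in multi-agent systems. Its outcome, however, depends on the network. A fixed directed graph weights the initial states by a Perron eigenvector. If links switch or packets are lost, the outcome depends on the whole history of the weights. The Friedkin-Johnsen (FJ) model [2] adds a pull toward each agent's initial state, called stubbornness or competition.

Ballotta, Vékássy, Gil, and Yemini [3] studied this model with vanishing competition on a fixed network, motivated by resilient consensus (see also [4]). They proved that a common vanishing parameter leaves the DeGroot limit unchanged, whereas one agent that is stubborn for a finite time can move it. They left open how agents could choose their parameters independently with a guarantee on the limit.

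The guarantee that applications usually require is the plain average, and on directed graphs it has called for extra information. Push-sum [5], [6] converges exponentially on time-varying digraphs, but it uses a second variable and each sender must know its out-degree. Without out-degrees, deterministic anonymous agents cannot compute the average [7]. On fixed graphs, $N$ indexed agents can cancel the Perron weights by exchanging vectors of length $N$ [8], [9].

The closest result is due to Liang, Song, and Yuan [10], who obtain exponential averaging on time-varying row-stochastic networks. Their agents are also indexed and exchange vectors of length $N$. Randomized methods for anonymous agents [11], [12] propagate minima of many random samples and approximate the average with high probability. If agents can relay labeled messages, they can of course flood all initial states. None of these options exists in the FJ model, where an agent sees one number per step and can only move it toward its own initial state.

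*Contribution.* We show that this limited interaction suffices, provided the agents share a clock, operate without noise, and hold distinct private numbers.

1. A simple feedback rule with vanishing competition drives the FJ model to the exact average. The network may mix arbitrarily slowly, as long as a diverging lower bound on its mixing is known (Theorem 1). A variant solves convex optimization over a compact convex set (Theorem 3).
2. Our main result is a rule that needs no knowledge of the network and has error $O(\mathrm e^{-t/(80N\tau)})$ on every network that mixes at rate $1/\tau$ (Theorem 2). No choice of competition improves the worst-case exponent by more than a factor of order $N^2$ (Proposition 1).
3. Competition schedules fixed in advance cannot reach the average on all networks, and neither can deterministic feedback that treats all agents alike (Proposition 2).

To our knowledge, Theorem 2 is the first exponential averaging result on time-varying digraphs that uses no out-degrees, no network size, and no message other than the scalar state.

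The starting idea is to use the counterexample of [3] on purpose: the agents take turns at being stubborn. That a network follows one stubborn agent is classical [13], and [10] exploits the same contraction on $N$ coordinates in parallel. Taking turns comes from incremental optimization [14], signaling through control actions from decentralized control [15], and our counting step resembles beeping protocols [16].

## II. Setup

### A. Notation and Mathematical Preliminaries

The vector of all ones is $\mathbb 1$. A matrix is stochastic if it is nonnegative with unit row sums. The *range* of $x\in\mathbb R^N$ is the interval $[\min_i x^i,\max_i x^i]$, and its *spread* is the length of that interval. We write $(a)_+=\max\{a,0\}$, and $\operatorname{med}$ denotes the median of three numbers. Constants in $O(\cdot)$ may depend on the network and on the agents' data, but not on time.

### B. System Model

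There are $N\ge2$ agents with states $x_t^i\in\mathbb R$. Their goal is $\bar x\doteq\frac1N\sum_i x_0^i$. A *network* is a sequence of stochastic matrices $W_0,W_1,\dots$. At time $t$, agent $i$ observes only
$$y_t^i\doteq[W_tx_t]_i .$$

The *weight* of a nonempty time interval $[a,b)$ is the smallest entry of $W_{b-1}\cdots W_a$. Let $\mu(s,t)$ be the largest total weight of a family of disjoint subintervals of $[s,t)$, with $\mu(t,t)=0$. We say that the network *mixes at rate* $1/\tau$, where $\tau\ge1$, if for some constant $C\ge 0$
$$\mu(s,t)\ge\frac{t-s}{\tau}-C\log(t+2)\qquad\forall\,0\le s\le t.\tag{1}$$

**Example 1.** Each of the following networks satisfies (1) for some $\tau$ (see Appendix A).

- A fixed primitive matrix, which is the setting of [3].
- Matrices with positive diagonals and with all positive entries at least $\eta>0$, such that the union of any $B$ consecutive graphs is strongly connected.
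- Almost surely, i.i.d. matrices for which some finite product is positive with positive probability. This includes broadcast gossip on a strongly connected graph.

Our convergence results hold for each sequence $\{W_t\}$ separately. The weights may therefore depend on the states, or be chosen by an adversary who knows the agents' private data, as long as the resulting sequence mixes as required.

### C. FJ Model With Locally Chosen Competition

Every agent runs
$$x_{t+1}^i=(1-\lambda_t^i)\,y_t^i+\lambda_t^i\,x_0^i,\qquad\lambda_t^i\in[0,1].\tag{FJ}$$
All states therefore remain in the range of $x_0$.

Agent $i$ holds a private *label* $\phi_i\in[0,1)$. **We assume that the labels are distinct**, which holds almost surely if they are drawn independently and uniformly. A *local rule* is one function, the same for all agents and all $N$, that computes $\lambda_t^i$ from $t$, $\phi_i$, $x_0^i$, and $y_0^i,\dots,y_t^i$.

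An agent is *silent* when $\lambda_t^i=0$, and it is silent unless a rule says otherwise. It *steers toward* $z$ *with cap* $\ell\in(0,1]$ when it picks the least $\lambda_t^i\in[0,\ell]$ that minimizes $|x_{t+1}^i-z|$. This gives
$$x_{t+1}^i=\operatorname{med}\{y_t^i,\ (1-\ell)y_t^i+\ell x_0^i,\ z\},\tag{2}$$
which lies between $y_t^i$ and $z$.

Our rules divide time as follows.

- A *frame* is an interval $[s,t)$ of steps, leading from $x_s$ to $x_t$. Its *factor* is $\mathrm e^{-\mu(s+1,t)}$.
- A *slot* is a pair of consecutive frames. An agent that *speaks* in a slot is silent in the first frame. In the second, it steers toward $\xi+h$, where $\xi$ is its state at the start of that frame. The *shift* $h$ must lie between $0$ and $\ell(x_0^i-\xi)$.
- The *reading* of an agent in a slot is the change of its own state over the second frame.
- A *sweep* is a run of $K$ consecutive slots, numbered $0,\dots,K-1$.

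## III. Convergence Analysis

Section III-A shows how the agents reach the average, and Section III-B makes the convergence exponential. Section III-C treats optimization, and Section III-D shows which ingredients are necessary.

### A. Convergence to the Average

The first lemma says that silence produces agreement, and that one agent can enforce a one-sided bound on all the others.

**Lemma 1.** Consider a frame $[s,t)$ with factor at most $\delta$.

(i) If all agents are silent, let $V_n$ be the spread of $x_n$.

(ii) Let $c\in\mathbb R$. If at each step $n$ of the frame every agent has $x_{n+1}^i\le\max\{y_n^i,c\}$, and some agent has $x_{n+1}^i\le c$, let $V_n=\max_i(x_n^i-c)_+$.

In both cases $V_t\le\delta V_{s+1}\le\delta V_s$. The mirror image of (ii) holds for lower bounds.

*Proof.* See Appendix B.

It follows that a lone speaker moves the whole network by nearly the amount it chooses, whatever its centrality.

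**Lemma 2.** Consider a slot whose frames have factor at most $\delta$ and whose initial spread is at most $S$. Suppose that one agent speaks with shift $h$ and the others are silent. Then all final states are within $\delta(S+|h|)$ of $\xi+h$. Moreover, the final spread and the distance of each reading from $h$ are at most $\delta(2S+|h|)$. The last two bounds hold with $h=0$ if nobody speaks.

*Proof.* See Appendix C.

**Rule A.** Time is divided into sweeps $k=1,2,\dots$ according to a common timetable, and sweep $k$ has $K_k$ slots. Agent $i$ speaks in slot $\lfloor K_k\phi_i\rfloor$, with cap $1/k$ and shift $(x_0^i-\xi)/k$.

Under this rule every competition parameter is at most $1/k$ during sweep $k$. Let $\delta_k$ be the largest factor of a frame in that sweep.

**Theorem 1 (Local competition achieves the average).** If $K_k\to\infty$ and $\delta_k=O(k^{-2})$, then Rule A gives $\|x_t-\bar x\mathbb 1\|_\infty=O(1/k)$ during sweep $k$. In particular:

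(a) For every function $\psi$ with $\psi(t)\to\infty$, one timetable meets these conditions on all networks with $\mu(0,t)\ge\psi(t)$ for large $t$.

(b) With $K_k=\lceil\log(k+2)\rceil$ and frames of length $1+\lceil\log^2(k+2)\rceil$, the conditions hold on all networks satisfying (1), and the error is $O(t^{-1}\log^3t)$.

*Proof.* See Appendix D.

### B. Convergence Rate

For exponential convergence, the shifts must be exponentially small and the agents must amplify what they read. This raises three difficulties. The shifts must exceed the residual disagreement, whose decay rate is unknown. The number of slots must grow to separate unknown labels, yet exponential accuracy needs slots that fill a fixed fraction of the time. Finally, an agent whose initial state equals the current consensus cannot signal at all.

In the next rule, Phase 4 addresses the first difficulty and Phase 5 the second. Phases 2 and 3, together with the clipping in Phase 6, address the third.

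**Rule B.** Stage $k=1,2,\dots$ lasts $10L$ steps, where $L=2^k$. Phases 1, 2, 3, and 7 are frames of $L$ steps. Phases 4, 5, and 6 are sweeps of $2L$ steps: a sweep with $K$ slots uses frames of length $\lfloor L/K\rfloor$ and is padded with silent steps. All caps equal $1$.

1. *Settle.* All agents are silent.
2. *Snap.* An agent that starts this frame at distance less than $1/k$ from $x_0^i$ sets $\lambda_t^i=1$ throughout it.
3. *Measure.* An agent that starts this frame at distance less than $1/(2k)$ from $x_0^i$ sets $\lambda_t^i=1$ throughout it. The other agents are called *active* for this stage. An active agent records the absolute change $\nu^i$ of its state over the last $L-1$ steps of the frame. It lets $a^i$ be the least integer power of $2$ that is at least $\max\{\nu^i,2^{-L}\}$.
4. *Choose an amplitude.* There are $k$ slots. Active agent $i$ speaks in slot $\lfloor k\phi_i\rfloor$ with a shift of size $a^i$. Every agent takes its largest absolute reading $r$ and finds the integer power $a$ of $2$ with $3a/4\le r<3a/2$.
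5. *Count.* The sweep is repeated with shifts of size $a$. Every agent marks the slots in which its absolute reading exceeds $a/2$, and lets $n$ be their number. An active agent also notes how many marked slots precede its own. This is its *rank*.
6. *Report.* There are $n$ slots. Each active agent speaks in the slot given by its rank, with shift $a(x_0^i-\xi)$. Every agent divides the sum of its readings by $na$ to obtain $u^i$. If $k$ is odd, it clips $u^i$ to $[-3/k,3/k]$.
7. *Move.* Every agent steers toward its state at the start of this frame plus $u^i$.

Shifts point toward the speaker's initial state and are truncated there. Each agent uses its own values of $a$ and $n$; the proof shows that these agree for large $k$. An agent that meets an undefined instruction stays silent for the rest of the stage. The rule requires only a fixed number of real registers and counters per agent.

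**Theorem 2 (Exponential convergence without knowledge of the network).** If the network mixes at rate $1/\tau$, then for every $x_0$ Rule B gives
$$\|x_t-\bar x\mathbb 1\|_\infty=O\!\left(\mathrm e^{-t/(80N\tau)}\right).\tag{3}$$
The same bound holds for $\lambda_t^i$ whenever $x_0^i\ne\bar x$.

*Proof.* See Appendix E.

An agent with $x_0^i=\bar x$ keeps using $\lambda_t^i=1$ in Phases 2 and 3, where it pulls the network toward the correct value. The next result shows that the dependence of the exponent on $\tau$ cannot be improved.

**Proposition 1.** For all $N\ge2$ and $\tau\ge2N$, there are a fixed network that mixes at rate $1/\tau$ and an initial state such that every choice of competition parameters gives $\|x_t-\bar x\mathbb 1\|_\infty\ge\frac12\mathrm e^{-2Nt/\tau}$ for all $t$.

*Proof.* See Appendix F.

**Remark 1 (Recovery from attacks).** The proofs use the state at the start of a late sweep or stage only through a bound on its size. Hence, if $x_0$ is not a consensus, Theorems 1 and 2 still hold when the states are overwritten during finitely many steps. In the trust model of [4], the legitimate agents almost surely use a fixed primitive matrix among themselves after a finite time [4, Assumption 1 and Corollary 1]. Rule B then brings them exponentially fast to the exact average of their own initial states.

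### C. Beyond Averaging

The timetable of Rule A also solves distributed optimization, with an update that is no longer of the form (FJ). Let $X\subset\mathbb R^d$ be compact and convex, with Euclidean projection $P_X$. Agent $i$ starts in $X$ and holds a convex function $f_i:\mathbb R^d\to\mathbb R$. Throughout the second frame of its slot in sweep $k$, it sets
$$x_{t+1}^i=P_X(\xi-\gamma_k\zeta),\tag{4}$$
where $\xi$ is its state at the start of that frame and $\zeta$ is a subgradient of $f_i$ at $\xi$, fixed for the frame. At all other times it sets $x_{t+1}^i=y_t^i$.

**Theorem 3 (Optimization without out-degrees).** Let $K_k\to\infty$ and $\delta_k=O(k^{-2})$. Let $\gamma_k>0$ satisfy $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Then all states converge to a common minimizer of $f=\sum_if_i$ over $X$.

*Proof.* See Appendix G.

### D. Open-Loop and Symmetric Competition: Negative Results

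Our rules use both feedback and labels. Each is needed, even on fixed complete graphs with $N$ known.

**Proposition 2.**

(a) For each $N\ge2$, there are an initial state and two fixed positive stochastic matrices such that no array $\{\lambda_t^i\}$ in $[0,1]$ yields $x_t\to\bar x\mathbb 1$ for both matrices.

(b) No deterministic local rule that ignores the labels yields $x_t\to\bar x\mathbb 1$ for all initial states and all fixed positive stochastic matrices with $N=3$.

*Proof.* See Appendix H.

Part (a) applies to every realization of a random schedule drawn in advance. Part (b) is a version of the impossibility result in [7].

## IV. Numerical Example

A two-agent example, which can be solved in closed form, shows how long turns remove the bias of the network. Let $x_0=(1,0)$ and $W_t=\mathbb 1v^\top$ with $v=(0.9,0.1)$. Any common vanishing competition leads to $0.9$ [3], whereas $\bar x=0.5$.

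Run Rule A with frames of constant length $H$. After one further silent step, a lone turn of agent $i$ has moved the consensus by exactly $\omega_ih$, where $\omega_i=1-(1-v_i)^H$. The limit is therefore $\omega_1/(\omega_1+\omega_2)$.

| $H$ | 1 | 10 | 30 | 60 |
|---|---|---|---|---|
| Limit | 0.9000 | 0.6056 | 0.5108 | 0.5004 |

One-step turns reproduce the Perron weights. The bias decays exponentially in $H$, and it disappears with the growing frames of Theorem 1.

## V. Conclusion

Competition chosen by local feedback turns the FJ model into an exact averaging protocol for time-varying directed networks. With a common clock and distinct private labels, one rule converges exponentially on every network that mixes at a positive rate.

The guarantees are asymptotic, and their constants grow when labels or distinct initial states are close. Rule B also relies on reading very small shifts without noise. The best rate under noisy or quantized observations remains open.

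## Appendix: Proofs of Results

In Appendices D and E, $R\ge1$ bounds the length of an interval that contains all states and all initial states.

### A. Proof of the Claims in Example 1

If every interval of length $D$ has weight at least $\epsilon>0$, then $\mu(s,t)\ge\epsilon\lfloor(t-s)/D\rfloor$, which gives (1) with $\tau=D/\epsilon$. This covers a primitive matrix. In the second case, the set of agents reached from any given agent grows every $B$ steps until it contains everyone. So we may take $D=(N-1)B$ and $\epsilon=\eta^D$.

In the i.i.d. case, there are $D$ and $\epsilon,\pi>0$ such that the blocks $[rD,(r+1)D)$ independently have weight at least $\epsilon$ with probability $\pi$. The interval $[s,t)$ contains $m\ge(t-s)/D-2$ blocks. Suppose $m\ge(24/\pi)\log(t+2)$. By the Chernoff bound, the probability that fewer than $\pi m/2$ of them have weight at least $\epsilon$ is at most $\mathrm e^{-\pi m/8}\le(t+2)^{-3}$. This is summable over $s\le t$. The Borel-Cantelli lemma gives (1) almost surely, with $\tau=2D/(\epsilon\pi)$ and a random $C$. ∎

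### B. Proof of Lemma 1

Let $q_{s+1},\dots,q_t$ be nonnegative vectors, each with a zero entry, such that $q_{n+1}\le W_nq_n$. Then $\|q_n\|_\infty$ is nonincreasing. Across an interval of weight $\epsilon$, every row of the matrix product puts mass at least $\epsilon$ on a zero entry. The norm is thus multiplied by at most $1-\epsilon\le\mathrm e^{-\epsilon}$. Using an optimal family of intervals,
$$\|q_t\|_\infty\le\mathrm e^{-\mu(s+1,t)}\|q_{s+1}\|_\infty.\tag{5}$$

For (i), take $q_n^i=x_n^i-\min_jx_n^j$. The minimum is nondecreasing, so $q_{n+1}\le W_nq_n$.

For (ii), take $q_n^i=(x_n^i-c)_+$. By convexity, $q_{n+1}^i\le(y_n^i-c)_+\le[W_nq_n]_i$, and $q_{n+1}$ has a zero entry.

In both cases the recursion also holds at $n=s$, so $V_{s+1}\le V_s$. The mirror statement follows by changing signs. ∎

### C. Proof of Lemma 2

By Lemma 1(i), the spread at the start of the second frame is at most $\varrho\doteq\delta S$. This settles the case without a speaker, since silent steps do not enlarge the range.

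Now let agent $i$ speak. By symmetry assume $x_0^i\ge\xi$, so that $h\ge0$, and put $z=\xi+h$. By (2), all states stay in $[\xi-\varrho,z+\varrho]$ during the second frame. Therefore
$$(1-\ell)y_t^i+\ell x_0^i\ge\xi+\ell(x_0^i-\xi)-\varrho\ge z-\varrho .$$
Two of the three arguments in (2) are at least $z-\varrho$, and hence so is $x_{t+1}^i$.

Apply the mirror image of Lemma 1(ii) with $c=z-\varrho$. The initial deficit below $c$ is at most $h$, so the final states lie in $[z-\varrho-\delta h,\ z+\varrho]$. The states at the start of the frame lie within $\varrho$ of $\xi$. All three bounds follow. ∎

We record two consequences.

**(F1)** A turn with shift $h$ extends the range of the states by at most $|h|$. This follows from (2).

**(F2)** Consider a sweep with at most one speaker per slot and with factors at most $\delta\le1/3$. Suppose that the initial spread and the sizes of all shifts are at most $\sigma$. By induction over the slots, the spread is at most $\sigma$ after every slot, and every reading is within $3\delta\sigma$ of the corresponding shift.

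### D. Proof of Theorem 1

Take $k\ge N$ so large that the agents occupy distinct slots, and number them in slot order. Let $E_k$ be the error $\|x_t-\bar x\mathbb 1\|_\infty$ at the start of sweep $k$. Let $\xi_r$ be the state from which agent $r$ speaks, and let $z_r=\xi_r+(x_0^r-\xi_r)/k$.

Clearly $|\xi_1-\bar x|\le E_k$. By Lemma 2, $|\xi_{r+1}-z_r|\le2\delta_kR$, and the sweep ends with all states within $2\delta_kR$ of $z_N$. In particular $\xi_r-\xi_1=O(1/k)$, so
$$z_N=\xi_1+\frac1k\sum_{r=1}^N(x_0^r-\xi_r)+O(\delta_k)=\xi_1+\frac Nk(\bar x-\xi_1)+O(k^{-2}).$$
Since $N\ge2$, there is a constant $A$ with $E_{k+1}\le(1-2/k)E_k+A/k^2$ for all large $k$. Enlarge $A$ so that $E_k\le A/k$ at the first such $k$. Then $E_{k+1}\le A(k-1)/k^2\le A/(k+1)$, and the bound persists by induction. By (F1), the error inside sweep $k$ is at most $E_k+NR/k$.

(a) Among disjoint intervals, at most $s+1$ meet $[0,s]$, and each has weight at most $1$. Hence $\mu(s+1,t)\ge\mu(0,t)-(s+1)$. Take $K_k=k$, and let a frame of sweep $k$ that starts at $s$ end at the first $t>s$ with $\psi(t)\ge s+1+2\log k$. Then $\delta_k\le k^{-2}$ for large $k$.

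(b) Sweep $k$ ends at time $O(k\log^3k)$. By (1), $\delta_k\le k^{O(1)}\mathrm e^{-(\log^2k)/\tau}=O(k^{-2})$. For $t$ in sweep $k$ we have $k\le t+1$, and so $1/k=O(t^{-1}\log^3t)$. ∎

### E. Proof of Theorem 2

If $x_0$ is a consensus, the states never move. Assume that it is not.

Let $\mathcal U$ be the set of values of the entries of $x_0$. For $c\in\mathcal U$, let $\bar x_c$ be the mean of the entries that differ from $c$. Since $\bar x$ is a strict convex combination of $c$ and $\bar x_c$,
$$\bar x_c=c\iff c=\bar x.\tag{6}$$
The set $\mathcal P\doteq\mathcal U\cup\{\bar x\}\cup\{\bar x_c:c\in\mathcal U\}$ is finite and lies in the range of $x_0$.

Put $\varepsilon_k\doteq\exp(-2^k/(2N\tau))$, and note that $2^{-L}\le\varepsilon_k$. Stage $k$ ends before time $20L$. By (1), a frame of length $H$ in this stage has factor at most $(20L+2)^C\mathrm e^{-(H-1)/\tau}$. We consider only stages so late that:

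- frames of length at least $\lfloor L/N\rfloor$ have factor at most $\varepsilon_k$;
- frames of length at least $\lfloor L/k\rfloor$ have factor at most $1/12$;
- the numbers $\lfloor k\phi_i\rfloor$ are distinct;
- distinct points of $\mathcal P$ are more than $10/k$ apart.

We also use $\varepsilon_{k-1}=o(1/k)$. The constants in Steps 1–3 do not depend on the state at the start of the stage.

**Step 1: Phases 1–3.** After Phase 1 the spread is at most $\varepsilon_kR$. There are two cases. In each we define a base point $b$ and identify the mean $g$ of the active agents' initial states.

*Case I: nobody sets $\lambda_t^i=1$ in Phase 2.* Every agent starts Phase 3 at distance at least $1/k-\varepsilon_kR>1/(2k)$ from its initial state. So all agents are active and $g=\bar x$. Let $b$ be the state of any agent after Phase 1.

*Case II: some agents set $\lambda_t^i=1$ in Phase 2.* Their initial states are within $2/k+\varepsilon_kR$ of each other, so they all equal one value $c\in\mathcal U$. By Lemma 1(ii) and its mirror image, Phase 2 ends with all states within $\varepsilon_kR$ of $c$. The active agents are then exactly those with $x_0^i\ne c$. They exist, and $g=\bar x_c$. Let $b=c$.

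In both cases, all states stay within $\varepsilon_kR$ of $b$ during Phase 3. Let $\nu$ be the largest $\nu^i$ of an active agent, so that $\nu\le2\varepsilon_kR$. We claim that
$$\text{the spread at the end of Phase 3 is at most }\nu.\tag{7}$$

Write Phase 3 as $[s,t)$. Inactive agents do not move after time $s+1$, so $\|x_t-x_{s+1}\|_\infty=\nu$. In Case I, Lemma 1(i) shows that the final spread $S$ satisfies $S\le\frac1{12}(S+2\nu)$. In Case II, Lemma 1(ii) and its mirror image show that $E=\|x_t-c\mathbb 1\|_\infty$ satisfies $E\le\frac1{12}(E+\nu)$, and $S\le2E$. Either way (7) follows.

**Step 2: Phases 4–6.** Let $a^*$ be the largest $a^i$. It is a power of $2$ with $\nu\le a^*=O(\varepsilon_k)$.

As long as the shifts are $O(\varepsilon_k)$, (F1) keeps all states within $O(\varepsilon_k)$ of $b$, because the three sweeps contain at most $3N$ turns. Each active agent is then at distance at least $1/(3k)$ from its initial state, so no shift is truncated. We apply this to the three sweeps in order.

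In Phase 4, (7) allows us to use (F2) with $\sigma=a^*$ and $\delta=1/12$. All readings have error at most $a^*/4$. Every agent's largest absolute reading thus lies in $[3a^*/4,5a^*/4]$, and every agent finds $a=a^*$.

In Phase 5, (F2) applies with the same constants. Absolute readings are at least $3a/4$ in occupied slots and at most $a/4$ in empty ones. So every agent finds the true number $n\le N$ of active agents, and the ranks are $0,\dots,n-1$.

In Phase 6, all agents therefore use the same slots, whose frames have factor at most $\varepsilon_k$. By (F2) with $\sigma=aR$, every reading in the slot of agent $j$ equals
$$a(x_0^j-\xi)+O(a\varepsilon_k)=a\bigl(x_0^j-b+O(\varepsilon_k)\bigr).$$
Hence every agent ends Phase 6 at $b+O(\varepsilon_k)$ and, before clipping, has
$$u^i=g-b+O(\varepsilon_k).\tag{8}$$

**Step 3: Phase 7.** Suppose that all targets are within $\theta$ of a point $z$ in the range of $x_0$. By (2), every agent satisfies $x_{t+1}^i\le\max\{y_t^i,z+\theta\}$. For an agent with the least initial state, two arguments of the median are at most $z+\theta$, so $x_{t+1}^i\le z+\theta$. The symmetric statements hold for an agent with the greatest initial state. By Lemma 1(ii) and its mirror image, the stage ends with all states within $\theta+\varepsilon_kR$ of $z$.

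Together with (8), this shows:
$$\text{if no }u^i\text{ is clipped, stage }k\text{ ends within }O(\varepsilon_k)\text{ of }g.\tag{9}$$

**Step 4: Successive stages.** By (9), a late even stage $k-1$ ends within $O(\varepsilon_{k-1})$ of some $p\in\mathcal P$. Suppose that $p\ne\bar x$, and consider the odd stage $k$.

In Case I, $b=p+O(\varepsilon_{k-1})$ and $g=\bar x\ne p$. In Case II, $|c-p|<2/k$, so $b=c=p$, and $g=\bar x_p\ne p$ by (6). In both cases $|g-p|>10/k$. By (8), all the $u^i$ are clipped to the same value $\pm3/k$.

The point $p'=p\pm3/k$ lies between $p$ and $g$, at distance $3/k$ from $\mathcal P$. By Step 3, stage $k$ ends within $O(\varepsilon_{k-1})$ of $p'$. The even stage $k+1$ is then in Case I, and by (9) it ends within $O(\varepsilon_{k+1})$ of $\bar x$.

So arbitrarily late stages end near $\bar x$ in the sense of (9). Let stage $k-1$ be one of them. In stage $k$, Case II forces $c=\bar x$. Using (6), both cases give $g=\bar x$ and $b=\bar x+O(\varepsilon_{k-1})$. By (8) nothing is clipped, and by (9) stage $k$ ends within $O(\varepsilon_k)$ of $\bar x$. The constant in (9) does not depend on earlier stages, so this repeats forever.

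During such a stage, the states stay within $O(\varepsilon_k)$ of the convex hull of $b$, $g$, and their range at the start of the stage. The error is thus $O(\varepsilon_{k-1})$ throughout stage $k$. Since $t<20\cdot2^k$ there,
$$\varepsilon_{k-1}=\exp\!\left(-\frac{2^k}{4N\tau}\right)\le\exp\!\left(-\frac t{80N\tau}\right),$$
which proves (3).

Finally, (FJ) gives $\lambda_t^i|x_0^i-y_t^i|=|x_{t+1}^i-y_t^i|$. The right side obeys the bound in (3), and $|x_0^i-y_t^i|\to|x_0^i-\bar x|$. This proves the claim on $\lambda_t^i$. ∎

### F. Proof of Proposition 1

Let $\epsilon=N/\tau\le1/2$, $W=(1-\epsilon)I+\frac\epsilon N\mathbb 1\mathbb 1^\top$, and $x_0=(1,0,\dots,0)$. Every single step has weight $1/\tau$, so (1) holds.

All states lie in $[0,1]$. Hence $x_{t+1}^1\ge y_t^1$ and $x_{t+1}^2\le y_t^2$ for any competition parameters. It follows that
$$x_{t+1}^1-x_{t+1}^2\ge(1-\epsilon)(x_t^1-x_t^2).$$
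The error is therefore at least $\frac12(1-\epsilon)^t\ge\frac12\mathrm e^{-2\epsilon t}$. ∎

### G. Proof of Theorem 3

All states stay in $X$. Let $R$ be the diameter of $X$, and let $G$ bound the subgradients of all $f_i$ on $X$. In a late sweep $k$, number the agents in slot order. Let $\xi_r$ be the state from which agent $r$ speaks, and let $z_r$ be its value in (4). Put $w_k=\xi_1$ and $\xi_{N+1}=w_{k+1}$.

During the turn of agent $r$, the numbers $q_t^j=\|x_t^j-z_r\|$ satisfy the hypotheses of (5), by convexity of the norm. So the turn ends with all states within $\delta_kR$ of $z_r$, and $\|\xi_{r+1}-z_r\|\le\delta_kR$. For any minimizer $x^*$, nonexpansiveness of $P_X$ and the subgradient inequality give
$$\|\xi_{r+1}-x^*\|^2\le\|\xi_r-x^*\|^2-2\gamma_k\bigl(f_r(\xi_r)-f_r(x^*)\bigr)+\gamma_k^2G^2+2\delta_kR^2 .$$

The rest is the argument of [14]. We have $\|\xi_r-w_k\|\le N(\gamma_kG+\delta_kR)$, and $f_r$ is $G$-Lipschitz on $X$. Summing over $r$,
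$$\|w_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-2\gamma_k\bigl(f(w_k)-f(x^*)\bigr)+O(\gamma_k^2+\delta_k).$$
The last term is summable. Hence $\|w_k-x^*\|$ converges for every minimizer $x^*$, and $\sum_k\gamma_k(f(w_k)-f(x^*))<\infty$.

Since $\sum_k\gamma_k=\infty$ and $X$ is compact, a subsequence of $w_k$ converges to a minimizer. The distance to that minimizer converges, so the whole sequence tends to it. During sweep $k$, all states are within $2\delta_{k-1}R+N\gamma_kG$ of $w_k$, which completes the proof. ∎

### H. Proof of Proposition 2

(a) Let $x_0=(1,0,\dots,0)$ and $W=\mathbb 1v^\top$, where $v_1=\alpha$ and the other entries of $v$ equal $(1-\alpha)/(N-1)$. All agents observe the same $y_t$. Let $a_t=\lambda_t^1$, and let $b_t$ be the mean of the other parameters. Then $y_0=\alpha$ and
$$y_{t+1}=y_t+\alpha a_t(1-y_t)-(1-\alpha)b_ty_t .$$
Since $y_{t+1}\ge\alpha y_t$ and $1-y_{t+1}\ge(1-\alpha)(1-y_t)$, we have $y_t\in(0,1)$ whenever $\alpha\in(0,1)$.

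Let $y_t$ and $y_t'$ correspond to $\alpha=2/3$ and $\alpha=1/3$, and suppose that both tend to $1/N$. Then $c\doteq\inf_t\min\{y_t',1-y_t'\}$ is positive. With $D_t=y_t-y_t'$ and $s_t=(2a_t+b_t)/3\in[0,1]$,
$$D_{t+1}=(1-s_t)D_t+\tfrac13\bigl(a_t(1-y_t')+b_ty_t'\bigr)\ge(1-s_t)D_t+s_t\,\tfrac c3 .$$
As $D_0=1/3$, we get $D_t\ge c/3$ for all $t$, a contradiction.

(b) Take $W=\mathbb 1v^\top$. Compare $x_0=(1,0,0)$ and $v=(\frac12,\frac14,\frac14)$ with $x_0=(1,1,0)$ and $v=(\frac14,\frac14,\frac12)$. By induction, agents with the same initial state have the same history in both systems, because $y_t$ is always the midpoint of the two groups' states. The two systems cannot have different limits, yet their averages are $1/3$ and $2/3$. ∎
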